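# Finite Horizon Approximation of Average Cost Markov Control Processes under a Weighted Ergodicity Condition: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordienko, Minjárez-Sosa and Montes-de-Oca showed that value iteration, and the stationary policies it produces, converge geometrically for a class of average cost Markov control processes on Borel spaces. They assume compact action sets, semicontinuity in the action, a cost dominated by a weight function, and a one-step ergodicity condition in the weighted total variation norm. Under these assumptions we derive both rates, and the optimality equation, from one elementary lemma. The proof uses no invariant measure, seminorm or fixed point theorem, and its constants are explicit. Our bound for value iteration implies the one originally stated whenever the weight is at least 1. For smaller weights the stated constant can fail, and our bound corrects it.

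**Key words.** Markov control process, average cost, unbounded cost, value iteration, finite horizon approximation, geometric convergence.

## 1 INTRODUCTION

Consider a Markov control process (MCP) whose one-stage cost is dominated by a weight function $v$ and whose transition law satisfies

$$\|p(\cdot|x,a)-p(\cdot|x',a')\|_v\le\beta\,[v(x)+v(x')] \tag{1}$$

for all admissible pairs $(x,a)$ and $(x',a')$. Here $\beta<1$, and $\|\cdot\|_v$ is the $v$-weighted total variation norm. Under (1) and the standing conditions listed in Sections 2 and 3, the paper of Gordienko, Minjárez-Sosa and Montes-de-Oca (GMM below) establishes three facts:

- the average cost optimality equation (ACOE) has a solution;
- the relative $n$-stage value functions converge to it at the rate $\beta^n$;
- the first decision rule of the $n$-stage problem, used at every stage, is average cost optimal up to an error of order $\beta^n$.

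These are Theorems 8, 9 and 11 of GMM. We give a short proof of all three, with a correction to the constant printed in the second (Remark 8).

The proof in GMM rests on the ergodic theorems of Kartashov (1985), an existence theorem for the ACOE proved elsewhere, an auxiliary control problem, and the theory of canonical policies. The shortest earlier method we know is contraction in a span seminorm. For bounded costs it is developed in Hernández-Lerma (1989, Chapter 3). For unbounded costs one uses the seminorm $\sup_{x,y}|u(x)-u(y)|/[v(x)+v(y)]$ of Hairer and Mattingly (2011). Shen, Stannat and Obermayer (2013) and Shen, Obermayer and Stannat (2014) applied it to MCPs, and Anugu and Pang (2026) to controlled diffusions. These works start from drift and minorization conditions, but their method adapts to (1). One identifies the seminorm with the distance to the constant functions, proves that the dynamic programming operator contracts it, and finds a fixed point modulo constants. The cost of the approximating policies then requires a further argument. In GMM that argument combines invariant measures, the ACOE, the rate for value iteration, and a separate estimate of the increments at a reference state.

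We keep the additive constant that a seminorm discards, and we choose it on state-action pairs, before minimizing over actions. This yields numbers $k_n$ such that the $n$-stage value functions $v_n$ satisfy

$$\left|\int (v_n-v_{n-1})(y)\,p(dy|x,a)-k_n\right|\le\beta^n v(x)$$

for all admissible $(x,a)$. This one inequality does two jobs. Minimized over $a$ and summed over $n$, it solves the ACOE. Summed along a trajectory, it places both the optimal average cost and the cost of the $n$-th policy within $B\beta^n$ of $k_n$, where $B$ is the constant in (2) below. The policy bound thus needs none of the four ingredients just listed. The lemma that produces $k_n$ also gives the rate for value iteration.

Two ideas are borrowed. The choice of the constant as an extremum comes from Lemma 2.1 of Hairer and Mattingly (2011), and the second inequality of our Lemma 4 is the weighted span contraction in another form. Enclosing the optimal cost and the cost of the current policy between common bounds goes back, for finite models, to Odoni (1969) and Hordijk and Tijms (1974). Our contribution is the arrangement in which one estimate serves both purposes.

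Sections 2 and 3 fix the model and the hypotheses. Section 4 contains two standard dynamic programming computations and the key lemma. The theorems are proved in Section 5, and Section 6 compares them with the statements in GMM.

## 2 CONTROL MODEL

We use the model $(X,A,A(x),p,c)$ of GMM. The state space $X$ and the action space $A$ are Borel spaces. Each set $A(x)\subset A$ is nonempty and compact, and

$$\mathcal K:=\{(x,a):x\in X,\ a\in A(x)\}$$

is Borel. The transition law $p$ is a stochastic kernel on $X$ given $\mathcal K$, and $c:\mathcal K\to[0,\infty)$ is Borel. A function on $X$ is also regarded as a function on $\mathcal K$ that does not depend on $a$.

Let $\Pi$ be the class of all policies, possibly randomized and history dependent. Stationary policies are identified with Borel maps $f:X\to A$ such that $f(x)\in A(x)$ for all $x$; they form the class $\Pi_s$. We write $E_x^\pi$ for expectation over the process $(x_t,a_t)$ under $\pi$ with $x_0=x$, and put

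$$J_n(x,\pi):=E_x^\pi\sum_{t=0}^{n-1}c(x_t,a_t),\qquad J(x,\pi):=\limsup_{n\to\infty}\frac{J_n(x,\pi)}n .$$

The $n$-stage value function is $v_n(x):=\inf_{\pi\in\Pi}J_n(x,\pi)$, with $v_0:=0$.

## 3 ASSUMPTIONS

Fix a Borel function $v:X\to(0,\infty)$ with $\bar v:=\inf_Xv>0$. Let $L_v^\infty$ be the space of Borel functions $u$ on $X$ with $\|u\|_v:=\sup_X|u|/v<\infty$. It contains the constants. For a signed measure $\mu$ put $\|\mu\|_v:=\int v\,d|\mu|$, and write

$$Pu(x,a):=\int u(y)\,p(dy|x,a).$$

**Assumption 1.** (a) For every $x$, the function $c(x,\cdot)$ is lower semicontinuous (l.s.c.) on $A(x)$.

(b) $c\le v$ on $\mathcal K$.

(c) For every $u\in L_v^\infty$, the function $Pu$ is Borel on $\mathcal K$, and $Pu(x,\cdot)$ is l.s.c. on $A(x)$ for every $x$.

**Assumption 2.** (a) Inequality (1) holds for some $\beta\in[0,1)$ and all $(x,a),(x',a')\in\mathcal K$.

(b) $\|p(\cdot|x^*,a^*)\|_v<\infty$ for some $(x^*,a^*)\in\mathcal K$.

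Both assumptions are in force from now on. As in GMM, set

$$B:=(1-\beta)^{-1}\big[\beta v(x^*)+\|p(\cdot|x^*,a^*)\|_v\big]. \tag{2}$$

**Remark 1.** These are Assumptions 1 and 3 of GMM. We do not need the remaining hypothesis of that paper, that every stationary policy has a unique invariant probability.

## 4 PRELIMINARIES

Taking $(x',a')=(x^*,a^*)$ in (1) gives

$$Pv\le\beta v+(1-\beta)B\quad\text{on }\mathcal K. \tag{3}$$

Hence, by induction on $t$, every policy satisfies

$$E_x^\pi v(x_t)\le\beta^tv(x)+B. \tag{4}$$

In particular, all integrals and expectations below are finite.

The only result we quote is the measurable selection theorem (Brown and Purves (1973), Corollary 1; see also Rieder (1978)). *If $g:\mathcal K\to\mathbb R$ is Borel and each $g(x,\cdot)$ is l.s.c. on the compact set $A(x)$, then there is $f\in\Pi_s$ with $g(x,f(x))=\min_{A(x)}g(x,\cdot)$ for all $x$.*

For $u\in L_v^\infty$ the theorem applies to $g=c+Pu$, and we call any resulting $f$ a *minimizer for $u$*. The function

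$$Tu(x):=\min_{a\in A(x)}\,[c(x,a)+Pu(x,a)]$$

is therefore Borel, and it belongs to $L_v^\infty$ by (3) and Assumption 1(b). Note that $T(u+k)=Tu+k$ for every constant $k$.

**Lemma 2.** *For every $n\ge1$ we have $v_n\in L_v^\infty$ and $v_n=Tv_{n-1}$.*

**Proof.** Put $u_j:=T^j0$. For any policy $\pi$ and $0\le t<n$,

$$E_x^\pi[c(x_t,a_t)+u_{n-t-1}(x_{t+1})]=E_x^\pi(c+Pu_{n-t-1})(x_t,a_t)\ge E_x^\pi u_{n-t}(x_t).$$

Summing over $t$ gives $J_n(x,\pi)\ge u_n(x)$. Equality holds if each $a_t$ is chosen by a minimizer for $u_{n-t-1}$. Thus $v_n=u_n$. ∎

**Lemma 3.** *Let $u\in L_v^\infty$, $k\in\mathbb R$ and $r\ge0$.*

*(i) If $c+Pu-u\ge k-rv$ on $\mathcal K$, then $J(x,\pi)\ge k-rB$ for all $x$ and $\pi$.*

*(ii) If $c+Pu-u\le k+rv$ on the graph of $f\in\Pi_s$, then $J(x,f)\le k+rB$ for all $x$.*

**Proof.** Since $E_x^\pi Pu(x_t,a_t)=E_x^\pi u(x_{t+1})$, we have

$$J_N(x,\pi)=\sum_{t=0}^{N-1}E_x^\pi(c+Pu-u)(x_t,a_t)+u(x)-E_x^\pi u(x_N).$$

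By (4), the last term is bounded in $N$, and $\sum_{t<N}E_x^\pi v(x_t)\le NB+v(x)/(1-\beta)$. Insert the hypothesis, divide by $N$, and let $N\to\infty$. ∎

The next lemma is the key step.

**Lemma 4.** *Let $u,w\in L_v^\infty$ satisfy $|u-w-l|\le rv$ for some constants $l\in\mathbb R$ and $r\ge0$. Then there is a constant $k$ such that*

$$|Pu-Pw-k|\le\beta rv\ \text{ on }\mathcal K,\qquad |Tu-Tw-k|\le\beta rv\ \text{ on }X.$$

**Proof.** Put $h:=u-w$. Integrate $h-l$ against $p(\cdot|x,a)-p(\cdot|x',a')$, a measure of total mass zero. By (1) we obtain

$$Ph(x,a)-\beta rv(x)\ \le\ Ph(x',a')+\beta rv(x')$$

for all $(x,a),(x',a')\in\mathcal K$. Let $k$ be the supremum of the left side over $\mathcal K$. It is finite and lies between the two sides for every choice of the two pairs, which is the first inequality. So $c+Pu$ and $c+Pw+k$ differ by at most $\beta rv(x)$ on $A(x)$, and the same is true of their minima. ∎

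## 5 MAIN RESULTS

Since $0\le c\le v$, we have $|v_1-v_0|\le v$. Put $k_0:=0$ and apply Lemma 4 successively to the pairs $(v_1,v_0),(v_2,v_1),\dots$ In view of Lemma 2, this gives constants $k_1,k_2,\dots$ with

$$|Pv_n-Pv_{n-1}-k_n|\le\beta^nv\quad\text{on }\mathcal K,\qquad n\ge1, \tag{5}$$

$$|v_{n+1}-v_n-k_n|\le\beta^nv\quad\text{on }X,\qquad n\ge0. \tag{6}$$

**Theorem 5.** *Under Assumptions 1 and 2 there are $\rho_*\in\mathbb R$ and $w\in L_v^\infty$, with $\|w\|_v\le(1-\beta)^{-1}$, that solve the ACOE*

$$\rho_*+w=Tw. \tag{7}$$

*For any solution $(\rho_*,w)\in\mathbb R\times L_v^\infty$ of (7) and any minimizer $f_*$ for $w$,*

$$\rho_*=J(x,f_*)=\inf_{\pi\in\Pi}J(x,\pi),\qquad x\in X. \tag{8}$$

**Proof.** By (6), the partial sums

$$w_n:=\sum_{j<n}(v_{j+1}-v_j-k_j)=v_n-\sum_{j<n}k_j$$

converge in $\|\cdot\|_v$ to a function $w$ with $\|w\|_v\le(1-\beta)^{-1}$. By (3),

$$|Tw_n-Tw|\le\|w_n-w\|_v\,(\beta v+B)\to0 .$$

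Now $Tw_n-w_{n+1}$ is the constant $k_n$. Its pointwise limit $Tw-w$ is therefore a constant $\rho_*$, which proves (7).

For any solution of (7), we have $c+Pw-w\ge\rho_*$ on $\mathcal K$, with equality on the graph of $f_*$. Lemma 3 with $r=0$ gives (8). ∎

Fix a state $z$. The relative value functions are $\phi_n:=v_n-v_n(z)$.

**Theorem 6.** *Under Assumptions 1 and 2, every solution $\psi\in L_v^\infty$ of the ACOE satisfies*

$$|\phi_n(x)-\psi(x)+\psi(z)|\le\|\psi\|_v\,\beta^n\,[v(x)+v(z)],\qquad x\in X,\ n\ge0. \tag{9}$$

*Consequently, the solution in $L_v^\infty$ is unique up to an additive constant, and the solution $\phi$ with $\phi(z)=0$ satisfies*

$$|\phi_n(x)-\phi(x)|\le\|\phi\|_v\,[1+v(z)/\bar v]\,\beta^nv(x). \tag{10}$$

**Proof.** Start from $|v_0-\psi|\le\|\psi\|_v\,v$ and apply Lemma 4 $n$ times. Since $T^n\psi-\psi$ is constant, there is a constant $l_n$ with

$$|v_n-\psi-l_n|\le\|\psi\|_v\,\beta^nv .$$

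Evaluating at $x$ and at $z$ and subtracting gives (9). Thus $\psi-\psi(z)=\lim_n\phi_n$ for every solution $\psi$, which proves uniqueness. Taking $\psi=\phi$ and using $v(z)\le v(z)v(x)/\bar v$ gives (10). ∎

For $n\ge1$ let $f_n$ be any minimizer for $v_{n-1}$, that is, an optimal first decision rule for the $n$-stage problem.

**Theorem 7.** *Under Assumptions 1 and 2, the stationary policies $f_n$ satisfy*

$$0\le J(x,f_n)-\rho_*\le2B\beta^n,\qquad x\in X,\ n\ge1. \tag{11}$$

**Proof.** By Lemma 2, the function $G_n:=c+Pv_{n-1}-v_n$ is nonnegative on $\mathcal K$ and vanishes on the graph of $f_n$. By (5),

$$G_n+k_n-\beta^nv\ \le\ c+Pv_n-v_n\ \le\ G_n+k_n+\beta^nv. \tag{12}$$

Both parts of Lemma 3 therefore apply with $u=v_n$, $k=k_n$ and $r=\beta^n$, and they give

$$k_n-B\beta^n\le\inf_{\pi\in\Pi}J(x,\pi)\le J(x,f_n)\le k_n+B\beta^n .$$

The infimum is $\rho_*$ by (8). ∎

## 6 REMARKS AND AN EXAMPLE

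**Remark 8.** Theorem 9 of GMM has the form $|\phi_n(x)-\phi(x)|\le C\|\phi\|_v\beta^nv(x)$, and two different constants appear there. The statement has $C_1$, while the proof ends with $C_2$, where

$$C_1:=B\,[\bar v^{-1}+v(z)],\qquad C_2:=B\bar v^{-1}[1+v(z)/\bar v].$$

By (2) we have $B\ge\|p(\cdot|x^*,a^*)\|_v\ge\bar v$. Hence the constant $1+v(z)/\bar v$ in (10) never exceeds $C_2$. It is also at most $C_1$ whenever $B\bar v\ge1$, and in particular whenever $\bar v\ge1$. Without some such normalization the bound with $C_1$ is false, as Example 11 shows.

**Remark 9.** Theorem 5 and the uniqueness in Theorem 6 give Theorem 8 of GMM. Theorem 7 gives Theorem 11 of GMM with the explicit constant $d=2B$, which does not depend on $z$. GMM write $J(f_n)$ because the average cost of a stationary policy $f$ does not depend on the initial state. This follows from Theorem 5 applied to the model with $A(x)=\{f(x)\}$, which inherits both assumptions (use (3) for Assumption 2(b)).

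Finally, taking $\psi=w$ in (9), with $w$ the solution constructed in Theorem 5, gives a bound that involves only the data:

$$|\phi_n(x)-\phi(x)|\le(1-\beta)^{-1}\beta^n[v(x)+v(z)].$$

**Remark 10.** The same proof covers the inexact computations discussed in Remark 16 of GMM. Let $u\in L_v^\infty$ satisfy $\|u-v_{n-1}\|_v\le\varepsilon$, and let $f$ be a minimizer for $u$. With $k$ from Lemma 4, on the graph of $f$ we have

$$c+Pv_{n-1}\le Tu-k+\beta\varepsilon v\le v_n+2\beta\varepsilon v .$$

So $G_n\le2\beta\varepsilon v$ there, and (12) with Lemma 3 yields

$$0\le J(x,f)-\rho_*\le2B(\beta^n+\beta\varepsilon).$$

**Example 11.** *Equality in (10), and failure of the constant $C_1$.*

Let $X=\{0,1,2\}$, with a single action and deterministic transitions $2\to1\to0\to0$. Listing values in the order of the states, put

$$v=(0.3,\ 0.9,\ 2.1),\qquad c=(0.3,\ 0.7,\ 0).$$

The left side of (1) equals $v(0)+v(1)=1.2$ when exactly one of $x,x'$ is $2$, and it is zero otherwise. Hence (1) holds with $\beta=1/2$. The unique invariant probability is the unit mass at $0$, so all the hypotheses of GMM are satisfied.

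Take $x^*=0$ and $z=2$. Then $B=0.9$, and the ACOE is solved by $\rho_*=0.3$ and $\phi=(-0.1,\ 0.3,\ 0)$, with $\|\phi\|_v=1/3$. Since $\phi_1=c-c(2)=c$, we have

$$|\phi_1(0)-\phi(0)|=0.4 .$$

For $n=1$ and $x=0$, the right side of (10) is $\tfrac13\cdot8\cdot\tfrac12\cdot0.3=0.4$, so (10) is attained. On the other hand, $C_1=4.89$, and the bound with $C_1$ would be $4.89\cdot\tfrac13\cdot\tfrac12\cdot0.3=0.2445$.
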